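# A Short Proof of the Birke–Pilz Equivalence Theorem, with Its Curvature and Boundary Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birke and Pilz estimate a call price function by rearranging, truncating and integrating the derivative of a kernel regression estimator. Their main theorem says that the result is first order equivalent to the unconstrained estimator. We give a short, self-contained proof, consisting of a variance computation and an inequality for integrated quantiles. It applies to a strictly convex price function whose second derivative is positive at the point of estimation and at the starting point of the integration, provided the derivative estimate is consistent up to the boundary. Curvature at the starting point and boundary consistency are not listed in the original statement, but its proof uses both, and we show that the theorem is false if either is dropped. All other assumptions are the original ones or weaker. The remainder is sharpened to the order of the squared bandwidth of the rearrangement.

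Keywords: Call price function, convex regression, integrated quantiles, monotone rearrangements, no-arbitrage constraints

## 1 Introduction

Breeden and Litzenberger (1978) showed that the second derivative of a call price with respect to the strike is the discounted state price density. In an arbitrage-free market the call price $C$ is therefore a convex function of the strike, and its slope lies between two known constants. Kernel estimators such as those of Aït-Sahalia and Lo (1998) need not have these properties. Aït-Sahalia and Duarte (2003) and Yatchew and Härdle (2006) enforce them by constrained least squares.

Birke and Pilz (2007) avoid optimization. Following Birke and Dette (2007), they differentiate a Nadaraya–Watson estimator $\hat C$ with bandwidth $h_r$ and apply the smooth rearrangement of Dette, Neumeyer and Pilz (2006) with a second bandwidth $h_d$. They truncate the result at the no-arbitrage bounds and integrate it from a point $a$ to $x$. Their Theorem 3.3 states that, under smoothness and bandwidth conditions, the estimator so obtained differs from $\hat C(x)$ by $o_P(1/\sqrt{nh_r})$.

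The only earlier proof we know has two layers. The first is the theorem of Birke and Dette (2007) for the untruncated estimator. It rests on a second order functional Taylor expansion of the quantile map, followed by separate estimates of the resulting terms. The second layer controls the truncation, using uniform convergence rates in the manner of Mack and Silverman (1982), a theorem of Neumeyer (2007) and a mean squared error bound. General limit theory for rearrangements is given by Chernozhukov, Fernández-Val and Galichon (2010), Anevski and Fougères (2019) and, for flat targets, Dette, Kroll and Volgushev (2026). A first order result at the scale of $\hat C'$ is not enough here, because $\hat C$ converges faster than $\hat C'$.

In this paper we replace both layers by two observations.

1. The bandwidth conditions of Birke and Pilz imply $nh_r^6\to\infty$. A variance computation then shows that even $\hat C''$ is uniformly consistent away from the boundary. So $\hat C'$ is already increasing near every interior point where $C''>0$, with probability tending to one.
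2. If a function crosses its value at $y$ with slopes bounded below by a positive constant, then the smooth rearrangement changes its integral over $[0,y]$ by $O(h_d^2)$. This is a deterministic inequality.

No expansion of the rearrangement is needed, and none of the results above is used. The argument also covers the variant in which truncation precedes rearrangement, which Birke and Pilz could not treat.

Two conditions must be made explicit: $C''(a)>0$, and consistency of $\hat C'$ up to the endpoints of the interval of rearrangement. The original proof uses both. It differentiates the inverse of $C'$ between $C'(a)$ and $C'(x)$, and it invokes the uniform consistency of $\hat C'$. Read literally, without them, the theorem is false, as we show in section 4. We refer throughout to the report of September 2007, and have not compared it with the journal version.

The ingredients have precedents. That a kernel estimator is eventually monotone when its derivative is consistent is a familiar idea in monotone smoothing; see Mammen (1991) and, for an explicit statement, Lopuhaä and Musta (2018, Lemma B.1). Crude uniform bounds for kernel estimators and their derivatives go back to Parzen (1962) and Schuster (1969). The second observation rests on the variational formula for integrated quantiles of Rockafellar and Uryasev (2002), which we prove in the form needed. Related remainder bounds appear in Wei and Zitikis (2022). Our contribution is to combine these ideas into a proof of the equivalence theorem.

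Section 2 fixes the model and treats the unconstrained estimator. Section 3 contains the inequality for rearrangements and the main result. Section 4 shows that the two explicit conditions cannot be omitted, and section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries: Kernel estimators and no-arbitrage conditions

### 2.1 The unconstrained estimator

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of a pair $(X,Y)$ with
$$\mathbb E[Y\mid X]=C(X),\qquad \mathbb E[Y^2]<\infty .$$
The design density $f$ has compact support $D\supset[0,1]$. On $D$, both $f$ and $C$ are twice continuously differentiable and $f$ is positive. This includes the model $Y=C(X)+\sigma(X)\varepsilon$ of Birke and Pilz (2007).

As in their calculations, both kernels vanish outside $[-1,1]$. The kernel $K_r$ is three times continuously differentiable on $\mathbb R$ and integrates to one. The kernel $K_d$ is a probability density with mean zero and variance $\mu_2$. The Nadaraya–Watson estimator is
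$$\hat C=\frac{\hat r_1}{\hat r_0},\qquad \hat r_k(u)=\frac1{nh_r}\sum_{i=1}^nK_r\Big(\frac{u-X_i}{h_r}\Big)Y_i^k\quad(k=0,1). \tag{1}$$
Let
$$I_n=\{u\in[0,1]:[u-h_r,u+h_r]\subset D\}$$
be the set of points unaffected by the boundary of the design.

**Lemma 2.1** *If $h_r\to0$ and $nh_r^6\to\infty$, then*
$$\sup_{I_n}|\hat C^{(j)}-C^{(j)}|=o_P(1),\qquad j=0,1,2 .$$

Outside $I_n$ we allow any boundary correction of (1), and we assume
$$\sup_{[0,1]\setminus I_n}|\hat C'-C'|=o_P(1). \tag{B}$$

**Remark 2.1** If $[0,1]$ lies in the interior of $D$, then $I_n=[0,1]$ for large $n$ and (B) is void. If $D=[0,1]$, it suffices to continue $\hat C$ along its tangents at $h_r$ and $1-h_r$. Condition (B) then follows from Lemma 2.1 and the continuity of $C'$.

### 2.2 The no-arbitrage constraints

Let $c_l<c_u$ be the no-arbitrage bounds for the slope. In the original scale of strikes, $c_u=0$ and $-c_l$ is the discount factor. We assume throughout that
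$$C'\text{ is strictly increasing on }[0,1],\qquad c_l\le C'\le c_u . \tag{2}$$
In particular, $c_l<C'(y)<c_u$ for every $y\in(0,1)$. We write $T(t)=\min\{c_u,\max\{c_l,t\}\}$ for truncation at these bounds.

## 3 Constrained Estimation of the Price Function

### 3.1 Smooth monotone rearrangements

For a bounded measurable function $g$ on $[0,1]$ put
$$\phi_g(t)=\frac1{h_d}\int_0^1\int_{-\infty}^tK_d\Big(\frac{g(v)-u}{h_d}\Big)\,du\,dv,\qquad q_g(z)=\inf\{t:\phi_g(t)\ge z\}.$$
The function $q_g$ is the smooth increasing rearrangement of $g$. The estimator of Birke and Pilz (2007) is
$$\hat C_{h_d}(x,a)=\hat C(a)+\int_a^xT\big(q_{\hat C'}(z)\big)\,dz . \tag{3}$$
Replacing the integrand by $q_{\hat C'}$ gives the estimator $\tilde C_{h_d}$ of Birke and Dette (2007). Replacing it by $q_{T\circ\hat C'}$ gives the variant $\check C_{h_d}$, in which truncation comes first.

The effect of the rearrangement on integrals is measured by
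$$\Delta_g(y)=\int_0^y\big(g(z)-q_g(z)\big)\,dz .$$

**Lemma 3.1** *Let $g$ be bounded and measurable, let $y\in(0,1)$, and assume that for some $m>0$*
$$\frac{g(u)-g(y)}{u-y}\ge m\qquad\text{for all }u\in[0,1]\setminus\{y\}. \tag{4}$$
*Then*
$$\phi_g(g(y)-h_d)\le y\le\phi_g(g(y)+h_d) \tag{5}$$
*and*
$$0\le\Delta_g(y)\le\frac{\mu_2h_d^2}{2m}. \tag{6}$$

### 3.2 Asymptotic behavior

**Theorem 3.1** *Assume the model of section 2, including (B) and (2). Let $h_r,h_d\to0$ and $nh_r^6\to\infty$. If $x,a\in(0,1)$ satisfy $C''(x)>0$ and $C''(a)>0$, then there is a constant $L$ such that*
$$\mathbb P\Big(|\hat C_{h_d}(x,a)-\hat C(x)|\le Lh_d^2\Big)\to1 .$$
*The same holds for $\tilde C_{h_d}$ and $\check C_{h_d}$.*

Birke and Pilz (2007) impose the bandwidth conditions
$$\begin{gathered}h_d,h_r\to0,\qquad nh_d,nh_r\to\infty,\qquad h_d/h_r^{3/2}\to0,\qquad h_r^2/h_d\to0,\\ nh_r^7=O(1),\qquad (\log h_r^{-1})^{3/2}/(nh_r^5h_d)\to0 .\end{gathered} \tag{7}$$
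The following corollary is their Theorem 3.3, with (B) and $C''(a)>0$ made explicit.

**Corollary 3.1** *Assume the model of section 2, including (B) and (2), and let the bandwidths satisfy (7). For all $x,a\in(0,1)$ with $C''(x)>0$ and $C''(a)>0$,*
$$\hat C_{h_d}(x,a)-C(x)=\hat C(x)-C(x)+o_P\Big(\frac1{\sqrt{nh_r}}\Big),$$
*and likewise for $\tilde C_{h_d}$ and $\check C_{h_d}$.*

By Slutsky's lemma, any limit law for $\sqrt{nh_r}\,(\hat C(x)-C(x)-b_n)$, with a centering sequence $b_n$, therefore carries over to the three constrained estimators.

**Remark 3.1** Several of the original assumptions are not needed: the third derivative of $C$, the fourth moment of the errors, the smoothness of $K_d$, the vanishing moments of $K_r$ and the condition $h_r^2/h_d\to0$. In our copy of the report, the condition at $x$ reads $C'''(x)>0$ in Theorem 3.3 and $C''(x)>0$ in Theorem 3.2. Both readings are covered, because a nonnegative $C''$ has derivative zero at an interior zero.

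**Remark 3.2** Suppose in addition that $[0,1]$ lies in the interior of $D$, that $C''>0$ on $[0,1]$, and that $c_l<C'(0)$ and $C'(1)<c_u$. By Lemma 2.1, with probability tending to one, $g=\hat C'$ satisfies (4) at all points with a common $m$, and $g\pm h_d$ stays inside $(c_l,c_u)$. The bound of Theorem 3.1 then holds simultaneously for all $x$ and $a$. Hence it also holds for the $L^2$-optimal estimator $\int_0^1\hat C_{h_d}(x,a)\,da$ of Birke and Pilz.

## 4 The Role of the Assumptions

This section is not needed for the proof of Theorem 3.1. It shows that the two conditions we made explicit cannot be removed by a different argument.

### 4.1 Curvature at the starting point

**Proposition 4.1** *Assume the model of section 2, including (B) and (2). Let $x,a\in(0,1)$ with $C''(x)>0$ and $C''(a)=0$, and let $h_r=n^{-1/7}$. Then there is a sequence $h_d$ satisfying (7) for which*
$$\sqrt{nh_r}\,\big(\hat C_{h_d}(x,a)-\hat C(x)\big)\to+\infty\quad\text{in probability}. \tag{8}$$

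An example is $C'(u)=-\frac12+(u-\frac12)^3$ with $a=\frac12$, $x=\frac34$, $c_l=-1$ and $c_u=0$. Here $C$ is strictly convex and $C''(x),C'''(x)>0$.

### 4.2 The boundary

Without a correction, $\hat C'$ can have an error of order one in a boundary strip of width $h_r$. The rearrangement moves these values past interior points and so causes a shift of order $h_r$. To make this precise, let $\theta>0$ be small and put
$$K_r(v)=\kappa\,(1+\theta v)(1-v^2)^4(3-13v^2),\qquad |v|\le1, \tag{9}$$
with normalizing constant $\kappa>0$. This kernel is three times continuously differentiable on $\mathbb R$. Its first two moments vanish and its third does not, so it has order 3.

**Proposition 4.2** *Let $f=1$ on $D=[0,1]$, $C'(u)=(u^2+u-2)/4$, $c_l=-1$ and $c_u=0$. Let $\hat C$ be given by (1) on all of $[0,1]$, with the kernel (9) and $\theta$ sufficiently small. Then there is $x_0>0$ such that (8) holds for all $0<a<x<x_0$ and all bandwidths satisfying (7).*

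In this example $C''$ and $C'''$ are positive on all of $[0,1]$.

## 5 Conclusion

Under the bandwidth conditions of Birke and Pilz, positive curvature at $x$ and $a$, and boundary consistency, the derivative estimate is eventually in the right order around both points. The rearrangement then affects the integral only through its own smoothing, which costs $O(h_d^2)$, and the truncation is inactive between $a$ and $x$. This is why the equivalence theorem needs no stochastic expansion of the rearranged estimator.

## Appendix: Proofs

We write $h=h_r$, $K=K_r$ and $t_+=\max\{t,0\}$. The phrase "with high probability" means with probability tending to one.

**Proof of Lemma 2.1.** Fix $k\in\{0,1\}$ and put $\bar r_k=\mathbb E\hat r_k$ and $Z=\hat r_k-\bar r_k$. Let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. Bounding the variance of each summand by its second moment and integrating over $u$ gives
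$$\mathbb E\|Z^{(j)}\|^2\le\frac{\mathbb E[Y^{2k}]\,\|K^{(j)}\|^2}{nh^{2j+1}},\qquad j\le3 .$$
Since $Z$ has compact support,
$$Z^{(j)}(u)^2=2\int_{-\infty}^uZ^{(j)}Z^{(j+1)}\le2\|Z^{(j)}\|\,\|Z^{(j+1)}\| .$$
The Cauchy–Schwarz inequality now yields
$$\mathbb E\sup_{\mathbb R}|Z^{(j)}|^2=O\Big(\frac1{nh^{2j+2}}\Big)=o(1),\qquad j\le2 . \tag{10}$$

Put $r_0=f$ and $r_1=Cf$. For $u\in I_n$ and $j\le2$, integration by parts gives
$$\bar r_k^{(j)}(u)=\int K(v)\,r_k^{(j)}(u-hv)\,dv .$$
By uniform continuity, this differs from $r_k^{(j)}(u)$ by $o(1)$, uniformly on $I_n$. Hence $\sup_{I_n}|\hat r_k^{(j)}-r_k^{(j)}|=o_P(1)$ for $j\le2$. As $f$ is bounded away from zero on $D$, the quotient rule completes the proof. $\square$

**Proof of Lemma 3.1.** Let $U$ be uniform on $[0,1]$, let $V$ be independent of $U$ with density $K_d$, and put $W=g(U)-h_dV$. Then $\phi_g$ is the distribution function of $W$, and $q_g$ is its quantile function.

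By (4) and $|V|\le1$, the event $U\le y$ implies $W\le g(y)+h_d$, and $U>y$ implies $W>g(y)-h_d$. This proves (5).

For every real $t$,
$$\int_0^y(t-q_g)\le\int_0^1(t-q_g)_+=\mathbb E(t-W)_+ ,$$
with equality for $t=q_g(y)$ because $q_g$ is nondecreasing. Since $\mathbb EV=0$, we also have
$$\int_0^y(t-g)=\mathbb E\big[(t-W)I\{U\le y\}\big].$$
Subtracting gives the following identity, which does not use (4):
$$\Delta_g(y)=\min_t\,\mathbb E\big[(W-t)_+I\{U\le y\}+(t-W)_+I\{U>y\}\big]. \tag{11}$$
In particular $\Delta_g(y)\ge0$. Now take $t=g(y)$ and apply (4). Since $\int_0^\infty(b-ms)_+\,ds=b_+^2/(2m)$, we obtain
$$\Delta_g(y)\le\mathbb E\int_0^\infty\big\{(-h_dV-ms)_++(h_dV-ms)_+\big\}\,ds=\frac{h_d^2\,\mathbb EV^2}{2m}.\qquad\square$$

**Proof of Theorem 3.1.** Put $g=\hat C'$ and let $y\in\{a,x\}$. The slope $(C'(u)-C'(y))/(u-y)$, extended by $C''(y)$ at $u=y$, is continuous and positive on $[0,1]$. It is therefore at least $2m$ for some $m>0$, which we choose to serve both points.

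Fix $\rho>0$ with $[y-\rho,y+\rho]\subset(0,1)$. For large $n$ this interval lies in $I_n$. Using the mean value theorem when $|u-y|\le\rho$, we see that the corresponding slope of $g$ differs from that of $C'$ by at most
$$\max\Big\{\sup_{I_n}|\hat C''-C''|,\ \frac2\rho\sup_{[0,1]}|\hat C'-C'|\Big\}.$$
This is $o_P(1)$ by Lemma 2.1 and (B). Moreover, $g(y)\to C'(y)\in(c_l,c_u)$ in probability. Hence there is $\delta>0$ such that, with high probability,
$$\text{(4) holds}\quad\text{and}\quad c_l+\delta\le g(y)\le c_u-\delta\qquad\text{for }y=a\text{ and }y=x. \tag{12}$$

We work on this event, with $n$ so large that $h_d<\delta$. For $z$ strictly between $a$ and $x$, (5) gives
$$c_l<g(\min\{a,x\})-h_d\le q_g(z)\le g(\max\{a,x\})+h_d<c_u .$$
The truncation in (3) is thus inactive, and
$$\hat C_{h_d}(x,a)-\hat C(x)=\tilde C_{h_d}(x,a)-\hat C(x)=\int_a^x(q_g-g)=\Delta_g(a)-\Delta_g(x). \tag{13}$$
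By (6), the right-hand side is at most $\mu_2h_d^2/(2m)$ in absolute value.

Finally, (12) implies that $T\circ g$ satisfies (4) at $a$ and $x$ with the constant $\min\{m,\delta\}$, and that $T\circ g=g$ between these points. So $\check C_{h_d}(x,a)-\hat C(x)=\Delta_{T\circ g}(a)-\Delta_{T\circ g}(x)$, and (6) applies again. $\square$

**Proof of Corollary 3.1.** By (7), $nh^6=(nh^5h_d)(h/h_d)\to\infty$, so Theorem 3.1 applies. Also by (7),
$$\sqrt{nh}\;h_d^2=\sqrt{nh^7}\,\big(h_d/h^{3/2}\big)^2\to0 .\qquad\square$$

This completes the proof of the main result. The remaining proofs concern section 4, and $g$ continues to denote $\hat C'$.

**Proof of Proposition 4.1.** Lemma 2.1 and $C''(a)=0$ give $\sup_{|u-a|\le h}|g'(u)|=o_P(1)$. Choose a deterministic sequence $\eta_n\to0$ with $\eta_n\ge h^{1/4}$ that bounds this supremum with high probability. Put $h_d=h^{3/2}\eta_n^{1/4}$. Then $h^{25/16}\le h_d=o(h^{3/2})$, so (7) holds.

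By (2) there are points with $C''>0$ in both $(0,\min\{a,x\})$ and $(\max\{a,x\},1)$. The argument leading to (12) applies at these points and at $x$. Hence, with high probability, the truncation is inactive between $a$ and $x$, identity (13) holds, and $\Delta_g(x)=O(h_d^2)=o(h^3)$.

Let $\nu=\mathbb EV_+=\mathbb E(-V)_+>0$ and $w=\nu h_d/(2\eta_n)$. For large $n$ we have $w\le h$. So with high probability $|g(u)-g(a)|\le\nu h_d/2$ whenever $|u-a|\le w$. Consider (11) with $y=a$. If $t\le g(a)$, the first summand has expectation at least
$$w\,\mathbb E(-h_dV-\nu h_d/2)_+\ge w\nu h_d/2 .$$
If $t\ge g(a)$, the same bound holds for the second summand. Therefore
$$\Delta_g(a)\ge\frac{\nu^2h_d^2}{4\eta_n}=\frac{\nu^2h^3}{4\sqrt{\eta_n}} .$$
Since $\sqrt{nh}=h^{-3}$, (8) follows. $\square$

**Proof of Proposition 4.2.** Put
$$F(s)=\int_{-1}^sK(v)\,dv,\qquad H(s)=\int_{-1}^s(s-v)K(v)\,dv .$$
For $\theta=0$ we have $F\ge1/2$ on $[0,1]$, $K(0)=3\kappa$ and $H(0)=\kappa/12$. For small $\theta$ it follows that $K(0)H(0)>0$, and that $\bar r_0\ge1/4$ on $[0,1]$ when $h<1/2$. Since $\bar r_k=O(1)$ and $\bar r_k'=O(1/h)$, the bound (10) and the quotient rule give
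$$\sup_{[0,1]}\big|g-(\bar r_1/\bar r_0)'\big|=O_P(n^{-1/2}h^{-2})=o_P(1).$$

For $u=sh$ with $0\le s\le1$, we have $\bar r_0(u)=F(s)$ and $\bar r_1(u)=\int_{-1}^sK(v)C(u-hv)\,dv$. Thus
$$\Big(\frac{\bar r_1}{\bar r_0}\Big)'(u)=\frac1{F(s)}\int_{-1}^sK(v)C'(u-hv)\,dv-\frac{K(s)}{F(s)^2}\int_{-1}^sK(v)\frac{C(u-hv)-C(0)}h\,dv .$$
Uniformly in $s$, this converges to
$$C'(0)\Big(1-\frac{K(s)H(s)}{F(s)^2}\Big).$$
The limit is continuous in $s$, and at $s=0$ it exceeds $C'(0)=-1/2$. At the right endpoint the same calculation gives a bounded multiple of $C'(1)=0$. Hence there are $s_0,x_0\in(0,1)$ such that, with high probability,
$$g>C'(x_0)\quad\text{on }[0,s_0h]\cup[1-h,1].$$
Since $C''\ge1/4$, Lemma 2.1 also gives $g'\ge1/8$ on $[h,1-h]$ with high probability.

Fix $0<a<x<x_0$ and put $c=s_0/16$. With high probability, $g(z)+ch+h_d<C'(x_0)$ for all $z\in[a,x]$. For such $z$, the event $W\le g(z)+ch$ implies $g(U)\le g(z)+ch+h_d$, and hence
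$$s_0h<U\le z+8(ch+h_d).$$
As $h_d=o(h)$, we obtain for large $n$
$$\phi_g(g(z)+ch)\le z-s_0h/2+8h_d<z .$$
Thus $q_g(z)\ge g(z)+ch$. The same bound holds after truncation, because $g(z)+ch<c_u$. Integrating over $[a,x]$ gives
$$\hat C_{h_d}(x,a)-\hat C(x)\ge c(x-a)h$$
with high probability. Since $h\sqrt{nh}\to\infty$, (8) follows. $\square$
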